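# A One-Line Proof of the Universality of Graph Prompt Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt tuning adapts a frozen graph neural network (GNN) by changing its input. The universality theorem of Fang et al. says that adding one shared vector to all node features can reproduce the representation of any prompted graph. Their proof, which concerns GNNs with linear layers, splits a graph transformation into three kinds of edits, simulates each kind, and composes the results. We replace this argument with a single substitution. It covers every depth, diffusion matrix and linear readout at once, and it needs no assumption on the weights. We also examine the readouts for which the theorem was asserted without proof. For max and min pooling the assertion is false in general, and we give an exact criterion for it to hold.

## 1 Introduction

Pre-trained GNNs are often reused on tasks that differ from their training objective. Graph prompt tuning does this by freezing the model and learning a transformation of the input graph. Such a transformation may alter features, rewire edges, or add and delete nodes. Fang et al. (2023) proposed a very restricted one, the *Graph Prompt Feature* (GPF), which adds the same vector to every node. Their main theorem states that on a given input graph, GPF can match the output produced by any other transformation.

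The existing proof follows the transformation edit by edit. It needs separate calculations for features, links and isolated components, then a rule for composing prompts, and then extensions to other backbones and to several layers.

In this paper, we show that the intermediate graphs can be ignored. A linear GNN sees a graph only through one weighted sum of its node features. Adding $p$ to every node moves that sum by $cp$, where $c$ is the total weight. The required prompt is therefore *the target's sum minus the input's sum, divided by $c$*. Our contributions are as follows:

- We prove the universality theorem by substituting this prompt into the model (Theorem 1). The proof uses no lemma and covers the whole model class of the original proof.
- We solve the same problem in closed form for max and min readouts (Theorem 2).
- We show by small examples that the statement cannot hold for all GNNs. We also give short extensions to feature-dependent pooling and to full-rank leaky ReLU networks. Neither theorem depends on these extensions.

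## 2 Related work

**Universality of graph prompts.** Theorem 1 is due to Fang et al. (2023), whose proof is the closest to ours. They compute the shift that a prompt causes in the output, and their Propositions 3–5 give three special cases of our formula. What we add is the elementary observation that one formula handles every target directly. Lee et al. (2024) give a version for prompts placed on a subset of the nodes. Fu et al. (2025) obtain universality of edge prompts by reduction to GPF. Xu et al. (2026) study node-wise prompts, and their sufficiency proof again decomposes the transformation into three atomic operations.

**Nonlinear models.** Sun et al. (2023) restate the theorem with an error term attributed in part to nonlinear layers. Wang et al. (2025) refer to Fang et al. for the linear case and give an exact result for nonlinear GCNs with full-rank weights. Our Proposition 2 is a version of that result. Appendix A.3 uses the classical fixed-point method for proving surjectivity, which Jiang and Haghtalab (2025) apply to other neural architectures.

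## 3 Methodology

We fix the model in Section 3.1, recall GPF in Section 3.2, and state the theorems in Section 3.3. The proofs are in the appendix.

### 3.1 Preliminaries

A graph $\mathcal G\colon(\mathbf A,\mathbf X)$ has $N\ge1$ nodes, an adjacency matrix $\mathbf A$, and a feature matrix $\mathbf X\in\mathbb R^{N\times F}$ with rows $x_1,\dots,x_N$. Features and prompts are row vectors, and $\mathbf 1$ is an all-ones column.

**Linear GNN models.** A *linear GNN* computes

$$
\mathbf H_0=\mathbf X,\qquad \mathbf H_l=\mathbf S_l(\mathbf A)\,\mathbf H_{l-1}\mathbf W_l\quad(1\le l\le L),\qquad f(\mathbf A,\mathbf X)=r(\mathbf A)\,\mathbf H_L. \tag{1}
$$

The frozen weights $\mathbf W_l$ are arbitrary. The diffusion matrices $\mathbf S_l$ and the readout row vector $r$ are arbitrary functions of $\mathbf A$, of compatible sizes. Standard choices are:

- $\mathbf S_l=\mathbf A+(1+\epsilon_l)\mathbf I$ for GIN, and the degree-normalized form of $\mathbf A+\mathbf I$ for GCN;
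- $r=\mathbf 1^{\mathsf T}$ for sum pooling, and $r=\mathbf 1^{\mathsf T}/N$ for mean pooling;
- rectangular $\mathbf S_l$ for hierarchical pooling with clusters determined by $\mathbf A$.

Fang et al. state their theorem for a pre-trained GNN and specify its architecture in their Appendix A.2. Formula (1) includes that architecture and both of their extensions, to other backbones and to several layers. Some restriction on the architecture is unavoidable (Section 4.2).

Writing $a(\mathbf A)=r(\mathbf A)\mathbf S_L(\mathbf A)\cdots\mathbf S_1(\mathbf A)$ and $\mathbf W=\mathbf W_1\cdots\mathbf W_L$, Formula (1) reads

$$
f(\mathbf A,\mathbf X)=a(\mathbf A)\,\mathbf X\,\mathbf W. \tag{2}
$$

The vector $a(\mathbf A)\mathbf X$ lies in $\mathbb R^F$ whatever the number of nodes.

### 3.2 Graph Prompt Tuning

A prompting function $\psi_t$ assigns to $\mathcal G$ a template with tunable links and features. Each choice of these gives a *prompted graph* $\hat{\mathcal G}\colon(\hat{\mathbf A},\hat{\mathbf X})$. We allow $\hat{\mathcal G}$ to be any graph with $F$-dimensional features, of any size, so every $\psi_t$ is covered.

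GPF keeps $\mathbf A$ and replaces $\mathbf X$ by $\mathbf X+\mathbf 1p$, where $p\in\mathbb R^F$.

### 3.3 Theoretical Analysis

**Theorem 1.** *(Universal Capability of GPF) Let $f$ be a linear GNN, $\mathcal G\colon(\mathbf A,\mathbf X)$ an input graph, and $\hat{\mathcal G}\colon(\hat{\mathbf A},\hat{\mathbf X})$ any prompted graph. If the scalar $c=a(\mathbf A)\mathbf 1$ is nonzero, then*

$$
\hat p=\frac{a(\hat{\mathbf A})\hat{\mathbf X}-a(\mathbf A)\mathbf X}{c} \tag{3}
$$

*satisfies $f(\mathbf A,\mathbf X+\mathbf 1\hat p)=f(\hat{\mathbf A},\hat{\mathbf X})$.*

The condition $c\ne0$ is implicit in the original theorem. For a one-layer GIN with sum readout, $c=D+N+N\epsilon$, where $D$ is the total degree, and the original proof divides by this number in all three cases. No true instance is lost by assuming it: when $c=0$, Formula (2) shows that no prompt changes the output at all.

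The condition holds automatically if $r$ is nonnegative and nonzero and each $\mathbf S_l$ is nonnegative with positive diagonal. This includes GCN, and GIN with all $\epsilon_l>-1$, under sum or mean pooling. As in the original theorem, $\hat p$ depends on both graphs.

Fang et al. also remark, without proof, that their derivation applies to max and min pooling. The next theorem determines when the conclusion holds. Maxima and minima of vectors are taken coordinatewise.

**Theorem 2.** *(Capability of GPF under Max Pooling) Replace the readout in (1) by the maximum of the rows of $\mathbf H_L$. On the input graph, let $h_i$ be these rows, and suppose that $u=\mathbf S_L\cdots\mathbf S_1\mathbf 1$ has positive entries. Put $y=f(\hat{\mathbf A},\hat{\mathbf X})$. Then $f(\mathbf A,\mathbf X+\mathbf 1p)=y$ if and only if*

$$
p\mathbf W=\min_i\frac{y-h_i}{u_i}. \tag{4}
$$

*For GCN, and for GIN with all $\epsilon_l>-1$, such a prompt exists for every pair $\mathcal G,\hat{\mathcal G}$ if and only if the row space of $\mathbf W$ is closed under maxima. The same statements hold with max and min exchanged.*

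In particular, universality holds for these models when $\mathbf W$ has full column rank.

## 4 Comparison and Examples

### 4.1 Comparison with the Existing Proof

| Step | Fang et al. (2023) | This paper |
|---|---|---|
| Reduce to elementary edits | Propositions 1 and 2 | Not needed |
| Construct the prompt | Three cases, Propositions 3–5 | Formula (3) |
| Compose the prompts | Proposition 6 | Not needed |
| Other backbones and depths | Two extensions | Formula (2) |

Dropping the composition step also removes an error. The original proof takes a prompt $\hat p_1$ for a first edit and a prompt $\hat p_2$ for a second edit, computed on the intermediate graph, and uses $\hat p_1+\hat p_2$.

Consider a one-layer GIN with $F=1$, $\mathbf W=1$, $\epsilon=0$ and sum readout. Start from one node with feature $0$, add an isolated node with feature $0$, and then change both features to $1$. This forces $\hat p_1=0$ and $\hat p_2=1$. Their sum gives output $1$ on the input graph, while the target is $2$.

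The correct rule is $\hat p_1+(c'/c)\hat p_2$, where $c'$ is the total weight of the intermediate graph. Even with this repair, constructing $\hat p_2$ requires $c'\ne0$. Formula (3) gives $\hat p=2$ directly and involves no intermediate graph.

### 4.2 Limits of Universality

Each example uses one GIN layer with $\epsilon=0$ and $F=1$. Let $\mathcal G_1$ be one node with feature $0$. Let $\mathcal G_2$ be two isolated nodes with features $1$ and $-1$.

**Max pooling.** Take $\mathbf W=(1,-1)$. Prompting $\mathcal G_1$ gives $(p,-p)$, which never equals $f(\mathcal G_2)=(1,1)$.

**Nonlinear activations.** Take the same $\mathbf W$, followed by ReLU and sum pooling. Prompting $\mathcal G_1$ gives $(\max(p,0),\max(-p,0))$. This always has a zero coordinate, whereas $f(\mathcal G_2)=(1,1)$.

**Pooling by hard selection.** Take $\mathbf W=1$ and output a node representation of largest absolute value. Prompting $\mathcal G_2$ gives an output of absolute value $1+|p|$, whereas $f(\mathcal G_1)=0$.

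## 5 Conclusion

The universality of GPF follows from one linear equation: a linear GNN depends on a graph through a weighted sum of its features, and a shared prompt translates that sum. Max and min pooling also admit a closed-form solution, but they require a condition on the weights. For unrestricted GNNs, universality already fails on graphs with two nodes.

## A Extra Materials for Section 3

### A.1 Proof for Theorem 1

By (2) and (3),

$$
f(\mathbf A,\mathbf X+\mathbf 1\hat p)=\big(a(\mathbf A)\mathbf X+c\,\hat p\big)\mathbf W=a(\hat{\mathbf A})\hat{\mathbf X}\mathbf W=f(\hat{\mathbf A},\hat{\mathbf X}).\qquad\blacksquare
$$

### A.2 Proof for Theorem 2

We use the standard way of solving an equation between maxima, known as residuation (Cuninghame-Green, 1979). The prompted output is $\max_i(h_i+u_i\,p\mathbf W)$. For each coordinate $j$, the function $t\mapsto\max_i(h_{ij}+u_it)$ is strictly increasing. At $t=\min_i(y_j-h_{ij})/u_i$, every term is at most $y_j$ and one term equals $y_j$. This proves (4).

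Now consider GCN or GIN with all $\epsilon_l>-1$, so that $u$ is positive on every graph. Let $V$ be the row space of $\mathbf W$. It contains every row of $\mathbf H_L$ on every graph.

If $V$ is closed under maxima, then $y\in V$. Since $V=-V$, it is also closed under minima. The right side of (4) therefore lies in $V$, and (4) has a solution.

Conversely, prompting a one-node graph gives only outputs in $V$. On two isolated nodes, $\mathbf S_L\cdots\mathbf S_1$ is a positive multiple of $\mathbf I$, so suitable features give the output $\max(v,w)$ for any $v,w\in V$. Universality therefore forces $\max(v,w)\in V$.

Negating all features and prompts gives the statements for min pooling. $\blacksquare$

### A.3 Further Extensions

We use Brouwer's theorem (Brouwer, 1911): every continuous map from a closed Euclidean ball to itself has a fixed point. Hence *every bounded continuous map $\mathbb R^d\to\mathbb R^d$ has a fixed point*, as one sees by restricting it to a ball that contains its image.

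**Extension to feature-dependent weights.** With attention or soft hierarchical pooling, the vector $a$ may depend on the features. Formula (3) then becomes a fixed-point equation.

**Proposition 1.** *Let $f(\mathbf A,\mathbf X)=a(\mathbf A,\mathbf X)\mathbf X\mathbf W$. For the input adjacency matrix $\mathbf A$, suppose that $a(\mathbf A,\cdot)$ is continuous and nonnegative, and that $a(\mathbf A,\cdot)\mathbf 1\ge\delta$ for some $\delta>0$. Then for every prompted graph there is a $\hat p$ with $f(\mathbf A,\mathbf X+\mathbf 1\hat p)=f(\hat{\mathbf A},\hat{\mathbf X})$.*

*Proof.* Put $z=a(\hat{\mathbf A},\hat{\mathbf X})\hat{\mathbf X}$ and $a_p=a(\mathbf A,\mathbf X+\mathbf 1p)$. The map

$$
p\longmapsto\frac{z-a_p\mathbf X}{a_p\mathbf 1}
$$

is continuous, and its norm is at most $\|z\|/\delta+\max_i\|x_i\|$. A fixed point $\hat p$ satisfies $a_{\hat p}(\mathbf X+\mathbf 1\hat p)=z$. Multiplying by $\mathbf W$ gives the claim. $\blacksquare$

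**Extension to leaky ReLU layers.** The following version of Theorem 3 of Wang et al. (2025) allows biases and all four common readouts. Layers with $\mathbf S_l=\mathbf I$ account for the MLPs inside GIN.

**Proposition 2.** *Let $\mathbf H_0=\mathbf X$ and $\mathbf H_l=\sigma_l(\mathbf S_l\mathbf H_{l-1}\mathbf W_l+\mathbf 1b_l)$, where $\sigma_l(t)=\max(t,\alpha_lt)$ acts entrywise and $0<\alpha_l\le1$. Suppose that each $\mathbf S_l=\mathbf S_l(\mathbf A)$ is square and nonnegative with positive diagonal, and that each $\mathbf W_l$ has full column rank. With sum, mean, max or min readout, the map $T(p)=f(\mathbf A,\mathbf X+\mathbf 1p)$ is onto. In particular, it attains $f(\hat{\mathbf A},\hat{\mathbf X})$ for every prompted graph.*

*Proof.* Let $T_0$ be the map $T$ with $\mathbf X$ and all biases set to zero. The network is jointly Lipschitz in its features and biases, so $T-T_0$ is continuous and bounded.

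Define $\phi_0(p)=p$ and $\phi_l(p)=\sigma_l(\phi_{l-1}(p)\mathbf W_l)$. Since $\sigma_l(st)=s\,\sigma_l(t)$ for $s>0$, induction shows that layer $l$ in the computation of $T_0(p)$ equals $(\mathbf S_l\cdots\mathbf S_1\mathbf 1)\,\phi_l(p)$. Hence $T_0=\rho\circ\phi_L$, where $\rho$ acts entrywise and $\rho(t)$ is the readout of the column $t\,\mathbf S_L\cdots\mathbf S_1\mathbf 1$.

The functions $\rho$ and $\sigma_l$ are linear with positive slope on each side of $0$, so they are homeomorphisms of $\mathbb R$. Each map $v\mapsto v\mathbf W_l$ is onto, so it has a linear right inverse. Thus there is a continuous map $R$ with $T_0(R(q))=q$ for all $q$.

Given a target $y$, the bounded continuous map $q\mapsto y-(T-T_0)(R(q))$ has a fixed point. At that point $q=y-T(R(q))+q$, so $T(R(q))=y$. $\blacksquare$
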